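# A Phase Transition for Deep Jump Learning in Settings without Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep jump learning evaluates policies with a continuous treatment by cutting the treatment space at change points, chosen by least squares with a penalty $\gamma_n$ per interval. It is also applied when the mean outcome is smooth in the treatment. We ask what its change points then estimate, and show that the answer changes at $\gamma_n=n^{-1/2}$. Let $\gamma_n\asymp n^{-g}$ with $0<g<1$. For $g<1/2$, they estimate the change points of the best population partition at the exact rate $(n\gamma_n)^{-1/3}$. For $g>1/2$, they follow no deterministic partition, and the position of a typical treatment within its interval is asymptotically uniform. The excess risk of the partition is asymptotic to a constant times $\min(g,1-g)\,n^{-2/3}\log n$, and we identify the constant. At the penalty $n^{-3/5}$ proposed for this method, the two-fold value estimator of a typical fixed dose has exact rate $n^{-1/5}$ and a triangular limit law.

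## 1 Introduction

Off-policy evaluation is difficult for continuous treatments, because the dose that a policy prescribes is almost never the dose that was observed. Cai, Shi, Song and Lu (2021) address this with deep jump learning (DJL). Their method partitions the treatment space by penalized least squares, with one neural network per interval, and then treats the intervals as discrete treatments. If the mean outcome is a step function of the treatment, they prove that its jumps are recovered. If it is Lipschitz, they prove that the value is estimated with error $O_p(n^{-1/5})$ at the penalty $\gamma_n\asymp n^{-3/5}$, and remark that this rate may not be tight.

In the second case DJL still reports a list of dose ranges, although the outcome has no jumps. Would a second study reproduce these ranges? Existing theory does not say, for two reasons. **First, results on the location of misspecified change points keep their number fixed** (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007; Song et al., 2016). In DJL this number grows polynomially. **Second, results that allow it to grow bound a risk up to constants or logarithms** (Boysen et al., 2009; Li et al., 2019; Cai et al., 2021, 2023). Such bounds cannot locate the change points, because moving most of them by half an interval need not change the leading term of the risk.

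We answer the question for smooth outcomes. **The partition is reproducible when $\gamma_n$ is polynomially larger than $n^{-1/2}$, and is not when $\gamma_n$ is polynomially smaller.** The penalty $n^{-3/5}$ is on the second side. Theorems 1 and 2 describe the two phases. Theorem 3 gives the excess risk with its leading constant, and Theorem 4 gives the consequences for the value. To our knowledge, the results are new even without features, when the partition is that of the classical Potts estimator.

## 2 Preliminaries

We define the estimator and then recall the probabilistic results on which we build.

### 2.1 Problem Formulation

Let $(X_i,A_i,Y_i)_{i\le n}$ be independent copies of a feature, treatment and outcome $(X,A,Y)$. Given $X=x$, the treatment has density $b(\cdot|x)$ on $[0,1]$. Put
$$Q(x,a)=E(Y|X=x,A=a),\qquad \dot Q=\partial Q/\partial a,\qquad q_{I,0}(x)=E(Y|X=x,A\in I).$$
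For a partition $D$ of $[0,1]$ into intervals, called cells, let $|D|$ be the number of cells and $J(D)$ the set of change points. Given function classes $\mathcal Q_I$, define
$$\mathcal C(I)=\min_{q\in\mathcal Q_I}\frac1n\sum_{i=1}^n\mathbb I(A_i\in I)\{Y_i-q(X_i)\}^2,$$
with minimizer $\hat q_I$. The DJL partition $\hat D$ minimizes $\sum_{I\in D}\mathcal C(I)+\gamma_n|D|$ over partitions whose change points lie on the grid $\{j/m\}$.

The population criterion is
$$R(D)=\sum_{I\in D}\mathcal C^*(I)+\gamma_n|D|,\qquad \mathcal C^*(I)=E\big[\mathbb I(A\in I)\{Q(X,A)-q_{I,0}(X)\}^2\big].$$
Let $D^*$ minimize $R$ over all partitions. The ordered change points of $\hat D$ and $D^*$ are denoted by $\hat\tau_k$ and $\tau_k^*$.

### 2.2 A Chain in a Brownian Potential

Let $B_1,\dots,B_{L-1}$ be independent standard two-sided Brownian motions. For $z\in\mathbb R^{L+1}$ with $z_0=z_L=0$, put
$$\mathcal B(z)=\sum_{k=1}^{L-1}B_k(z_k),\qquad \mathcal H(z)=\frac12\sum_{k=1}^L(z_k-z_{k-1})^2,\qquad \Gamma_L(c)=\max_z\{\mathcal B(z)-c\mathcal H(z)\}.$$
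Write $\Gamma_L=\Gamma_L(1)$, and let $z^*$ be the corresponding maximizer. We use two known facts.

**(F1)** (Otto, Palmieri and Wagner, 2025, Theorem 2.) There is a constant $\alpha\in(0,\infty)$ such that $\Gamma_L/(L\log L)\to\alpha$ in $L^1$ as $L\to\infty$ through powers of two.

**(F2)** (Dembin, Elboim and Peled, 2025, Proposition 1.1 and Theorem 1.2.) The maximizer $z^*$ is almost surely unique. For even $L\ge4$, $\Pr(\|z^*\|_\infty\ge xL)\le Ce^{-cx^3}$ with universal constants $C,c>0$.

The logarithm in (F1) goes back to Leighton and Shor (1989) and Ding and Wirth (2023). Otto and Palmieri (2026) give a quantitative version.

## 3 The Source of the Transition

This section is heuristic and is not used in the proofs.

### 3.1 Toy Example

Let $Q(x,a)=a$ and let $A$ be uniform and independent of $X$. Then $\mathcal C^*(I)=|I|^3/12$, and $D^*$ has equal cells of width about $h=(6\gamma_n)^{1/3}$.

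Move $L$ consecutive change points by about $u<h$, tapering the displacement linearly at both ends. This raises $R$ by about $hu^2/L$. The fitted function changes by about $h$ on a set of measure $Lu$, so the noise in the criterion changes by about $h\sqrt{Lu/n}$. The two effects balance at $u=Ln^{-1/3}$. This type of argument is due to Imry and Ma (1975).

Thus the change points move collectively. For $L=1/h$ the displacement is $(n\gamma_n)^{-1/3}$, which reaches the cell width when $\gamma_n=n^{-1/2}$. Each dyadic scale $L\le\min(1/h,\,hn^{1/3})$ contributes about $n^{-2/3}$ to the excess risk.

### 3.2 The Main Idea

We change variables so that the optimal cells have unit length, as in the quantization theory of Panter and Dite (1951). The features and the propensity score then drop out of the leading terms, leaving a translation-invariant Gaussian problem.

On stretches where displacements are much smaller than a cell, this problem reduces to the chain of Section 2.2. On longer stretches that approximation fails. There we show that forcing a change point at a prescribed place is too cheap for any location to be preferred. This step adapts an idea of Aizenman and Wehr (1990).

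## 4 Theory

Define
$$v(a)=E\{\dot Q(X,a)^2b(a|X)\},\qquad h(a)=\{6\gamma_n/v(a)\}^{1/3},\qquad N=\int_0^1\frac{da}{h(a)}.$$
We assume the following throughout.

**(A1)** $Y$ is bounded and $\operatorname{Var}(Y|X,A)=\sigma^2>0$. The functions $Q$ and $b$ have continuous derivatives in $a$ up to order five, bounded uniformly in $x$. Both $b$ and $v$ are bounded away from zero.

**(A2)** $m\asymp n$, and $\gamma_n\asymp n^{-g}$ for some $g\in(0,1)$. If $g<1/2$, the fractional part of $N$ is bounded away from $1/2$.

**(A3)** The classes $\mathcal Q_I$ are uniformly bounded. There are $c_0\ge0$ and $0\le\nu<(1-g)/(3-g)$ such that, with $d_I=(1+n|I|)^\nu\log^{c_0}n$, the class $\mathcal Q_I$ has pseudo-dimension at most $d_I$ and contains some $q$ with $\|q-q_{I,0}\|_\infty^2\le d_I/(n|I|)$.

The last part of (A2) excludes a tie between two numbers of cells. Without features, (A3) holds with $\nu=0$. Suppose instead that $Q$ and $b$ are $\beta$-Hölder in $x\in[0,1]^p$. Then the networks of Cai et al. (2021), truncated at the bound on $Y$, have $\nu=p/(2\beta+p)$, and (A3) holds when $\beta(1-g)>p$.

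### 4.1 Properties under Large Penalties

**Theorem 1.** *Let $g<1/2$, and let $K$ be the integer nearest to $N$. Then $|\hat D|=|D^*|=K$ with probability tending to one, and*
$$\max_k|\hat\tau_k-\tau_k^*|=O_p\{(n\gamma_n)^{-1/3}\}=o_p(\gamma_n^{1/3}).$$
*The rate is exact: if $k/K$ is bounded away from $0$ and $1$, then $1/|\hat\tau_k-\tau_k^*|=O_p\{(n\gamma_n)^{1/3}\}$.*

The rate equals $Kn^{-1/3}$. It is worse than the rate for a single split by the full factor $K$, but remains negligible compared with the cell width.

### 4.2 Properties under Small Penalties

Let $\hat I(a)$ be the cell of $\hat D$ that contains $a$, and put
$$U_n(a)=\frac{\operatorname{mid}\hat I(a)-a}{|\hat I(a)|}\in[-1/2,1/2].$$

**Theorem 2.** *Let $g>1/2$. Then $\sup_a\big||\hat I(a)|/h(a)-1\big|=o_p(1)$, and*
$$\int_0^1\sup_{0\le y\le1}\big|\Pr\{U_n(a)\le y-1/2\}-y\big|\,da\to0. \tag{1}$$
*Moreover, for any deterministic partitions $D_n$ and any $\epsilon_n\to0$, the Hausdorff distance between $J(\hat D)$ and $J(D_n)$ exceeds $\epsilon_n\gamma_n^{1/3}$ with probability tending to one.*

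In this phase, two studies agree on the widths of the dose ranges but not on their positions.

### 4.3 The Excess Risk

**Theorem 3.** *For every $g\in(0,1)$, with $\alpha$ as in (F1),*
$$\frac{R(\hat D)-R(D^*)}{(\sigma^2/n)^{2/3}\log n}\ \xrightarrow{\ p\ }\ \frac{2^{5/3}\alpha}{9}\,\min(g,1-g)\int_0^1v(a)^{1/3}da .$$

The number of cells is of order $n^{g/3}$, yet the order of the excess risk does not depend on $g$. The constant is largest at $n^{1/6}$ cells and decreases as further cells are added.

### 4.4 The Value Estimator

The policy that always gives dose $a$ has value $V(a)=EQ(X,a)$. Suppose $b$ is known, and take two independent folds of size $n$. Let $\hat V_1(a)$ be the average over the second fold of
$$\hat q_I(X)+\frac{\mathbb I(A\in I)}{\int_Ib(a'|X)\,da'}\{Y-\hat q_I(X)\},$$
where $I=\hat I(a)$ and $\hat q_I$ are computed from the first fold. Define $\hat V_2(a)$ by exchanging the folds. The cross-fitted DJL estimator is $\hat V=(\hat V_1+\hat V_2)/2$.

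For $\kappa\in(0,1)$, let $p_n(a)$ be the probability that $V(a)$ lies in the interval
$$\hat V(a)\pm\frac{1-\kappa}{2\kappa}\,|\hat V_1(a)-\hat V_2(a)|.$$

**Theorem 4.** *The following limits hold in Lebesgue measure on $\{a:V'(a)\ne0\}$.*

*(i) Let $g>1/2$, and let $U_1,U_2$ be independent and uniform on $[-1/2,1/2]$. The Kolmogorov distance between the laws of $\{\hat V(a)-V(a)\}/\{V'(a)h(a)\}$ and $(U_1+U_2)/2$ tends to zero, and $p_n(a)\to1-\kappa$.*

*(ii) If $g<1/2$, then $p_n(a)\to0$.*

The discretization error dominates in both phases. For $g<1/2$ it is a bias shared by the folds. For $g>1/2$ it is centered and independent across folds, so their disagreement yields a confidence interval without estimating any derivative or variance.

### 4.5 Comparison with Existing Results

Banerjee and McKeague (2007) obtain the rate $n^{-1/3}$ and the limit law for one split of a smooth curve. Theorems 1 and 2 show how this rate deteriorates with the number of splits, and where localization ends.

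Risk bounds of the type in Boysen et al. (2009) and Li et al. (2019) work at the scale of $R(D^*)\asymp\gamma_n^{2/3}$. Theorem 3 identifies a term that is polynomially smaller.

For $g=3/5$ and $2\beta>5p$, Theorem 4 shows that the $n^{-1/5}$ bound of Cai et al. (2021) is attained at their penalty. This concerns their estimator and tuning, and is not a minimax lower bound.

## 5 Discussion

When the outcome is smooth, the change points of DJL estimate population quantities only if the penalty is large enough. Several questions remain. Theorems 2 and 4 cover all but a vanishing fraction of doses, and we have not proved them at every fixed dose. At $g=1/2$ we obtain the excess risk but not the law of $U_n(a)$. We assume homoscedastic noise and, like Cai et al. (2021), exact minimization over the networks. The results are asymptotic, and we have not examined them numerically.

## Appendix A. Technical Proof

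We write $\gamma=\gamma_n$ and $\varepsilon=Y-Q(X,A)$, and $\mathbb P_n$ and $P$ for empirical and population means. The constants $C$ and $\delta>0$ may change between lines. "Whp" means with probability tending to one.

Put $\eta=\{8\sigma^2/(3n\gamma)\}^{1/3}$ and $\lambda=\eta^{3/2}$. Then
$$N\asymp n^{g/3},\quad \eta\asymp n^{-(1-g)/3},\quad N\eta\asymp n^{(2g-1)/3},\quad 3\gamma N\eta^2=2^{5/3}\Big(\frac{\sigma^2}{n}\Big)^{2/3}\int_0^1v^{1/3}. \tag{2}$$

We identify a partition of $[0,1]$ with its image under $T(a)=\int_0^a1/h$, which is a partition of $[0,N]$. Let $D$ be a partition of an interval $J\subset[0,N]$, with endpoints $t_0<\dots<t_L$ and lengths $\ell_k=t_k-t_{k-1}$. Call $D$ *regular* if all $\ell_k\in[1/2,2]$. Let $s_D(t)$ be the midpoint of the cell containing $t$, minus $t$. For a standard Brownian motion $W$, define
$$\phi(\ell)=\frac{(\ell-1)^2(\ell+2)}6,\quad \mathcal E(D)=\sum_k\phi(\ell_k),\quad Z(D)=\int_Js_D\,dW,\quad G=\lambda Z-\mathcal E.$$
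Note that $\int_Js_D=0$, and that $|s_D|\le1$ for regular $D$. With $\bar\ell=|J|/L$,
$$\mathcal E(D)=L\phi(\bar\ell)+\bar\ell^{\,3}\sum_k\phi(\ell_k/\bar\ell). \tag{3}$$
In particular, if $|J|\ge1$, then $\lceil|J|\rceil$ equal cells have $\mathcal E\le C/|J|$.

The theorems rest on six lemmas. We state and prove these first.

**Lemma A.1.** *We have $\mathcal C^*(I)\asymp|I|^3$. There is a fixed $\rho\in C^2([0,1]^2)$ such that a cell with $T(I)=[t,t+\ell]$ satisfies*
$$\mathcal C^*(I)+\gamma=3\gamma\Big\{\frac\ell2+\phi(\ell)+\frac{\ell^5}{N^2}\,\rho\Big(\frac tN,\frac{t+\ell}N\Big)\Big\}.$$
*Hence $R=3\gamma(N/2+\mathcal E+\mathcal F)$, where $\mathcal F$ is the sum of the last terms. For regular $D$,*
$$\mathcal F(D)=\frac1N\int_0^1\rho(x,x)\,dx+O\{N^{-2}+N^{-3/2}\mathcal E(D)^{1/2}\}=O(1/N). \tag{4}$$

**Lemma A.2.** *The quantity $\max_k|\ell_k-1|$ is $o(1)$ for $D^*$ and $o_p(1)$ for $\hat D$.*

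**Lemma A.3.** *One can construct $W$ jointly with the data so that the following holds whp. For every regular partition $D$ of $[0,N]$,*
$$(G-\mathcal F-\zeta)(\hat D)\ge(G-\mathcal F-\zeta)(D)-N\eta^2n^{-\delta},$$
*where $\zeta$ is a random function with $|\zeta(D)|\le C\lambda\sqrt{\log n}$. If $D$ is obtained by displacing the change points of $D^*$ by $u$, then*
$$|\zeta(D)-\zeta(D^*)|\le C\lambda\sqrt{(\|u\|_\infty+\eta)\log n}. \tag{5}$$

**Lemma A.4.** *With probability at least $1-n^{-10}$, every regular partition $D$ of every interval $J\subset[0,N]$ satisfies*
$$|Z(D)|\le C|J|^{3/4}\mathcal E(D)^{1/4}\log n+C\sqrt{|J|\log n}. \tag{6}$$
*By Young's inequality, for each fixed $c>0$ it follows that*
$$\lambda|Z(D)|\le c\,\mathcal E(D)+C_c|J|\eta^2\log^{4/3}n+C\lambda\sqrt{|J|\log n}. \tag{7}$$

**Lemma A.5.** *Let $D^\circ$ be a deterministic partition of $[0,t_L]\subset[0,N]$ into $L\to\infty$ cells, with $\mathcal E(D^\circ)=O(1/L)$. For $z$ in $\mathcal U_L=\{z:\eta^2\mathcal H(z)\le1/(8L)\}$, let $D_z^\circ$ have endpoints $t_k+\eta z_k$. There is a copy of the potential $\mathcal B$ such that, uniformly on $\mathcal U_L$,*
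$$\lambda\{Z(D_z^\circ)-Z(D^\circ)\}=\eta^2\Big[\mathcal B(z)+O_p\Big(\sqrt{\eta L}+\sqrt{L^{-1}\log n}\Big)\{L+\mathcal H(z)\}\Big].$$

**Lemma A.6.** *Let $L\to\infty$ through the integers.*

*(a) For each $c>0$, $\Gamma_L(c)=\{\alpha c^{-1/3}+o_p(1)\}L\log L$.*

*(b) If a random $\hat z$ satisfies $\mathcal B(\hat z)-\mathcal H(\hat z)\ge\Gamma_L-O_p(L^{1-\delta})$, then $\mathcal H(\hat z)=\{\alpha/3+o_p(1)\}L\log L$ and $\|\hat z-z^*\|_\infty=o_p(L)$.*

*(c) We have $\|z^*\|_\infty=O_p(L)$. If $k/L$ is bounded away from $0$ and $1$, then $L/|z_k^*|=O_p(1)$.*

### A.1 Proof of Lemma A.1

For $I=[a_1,a_2]$,
$$\mathcal C^*(I)=E\,\frac{\iint_{I^2}\{Q(X,a)-Q(X,a')\}^2b(a|X)b(a'|X)\,da\,da'}{2\int_Ib(a|X)\,da}.$$
Rescaling the integrals to $[0,1]$ gives $\mathcal C^*(I)=|I|^3\Psi(a_1,a_2)$. Here $\Psi$ is positive, symmetric and $C^4$, and $\Psi(a,a)=v(a)/12$. The quantity $\gamma\ell^3/2=(\int_Iv^{1/3})^3/12$ has a representation with the same properties.

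The ratio of the two is therefore a symmetric $C^4$ function of $(x,y)=(T(a_1),T(a_2))/N$. It does not depend on $n$ and equals one on the diagonal, so its gradient vanishes there. By Taylor's formula it equals $1+6(y-x)^2\rho(x,y)$ with $\rho\in C^2$. This gives the cell formula.

For (4), use $\sum_k|\ell_k^5-\ell_k|\le C\sqrt{N\mathcal E(D)}$ and a Riemann sum. ∎

### A.2 Proof of Lemma A.2

*Part 1: the fitted costs.* Let $\mathcal C_0(I)=\mathbb P_n\mathbb I(A\in I)\{Y-q_{I,0}(X)\}^2$. We use the following consequence of Theorems 9.4 and 11.4 of Györfi et al. (2002). Consider a bounded response and a bounded class of pseudo-dimension at most $d$, where $d\ge1$. With probability at least $1-n^{-4}$, every member has empirical squared loss at least that of the regression function minus $Cd\log n/n$.

Apply this to the response $\mathbb I(A\in I)Y$ and the regressor $(X,\mathbb I(A\in I))$ to bound $\mathcal C(I)$ from below. For the upper bound, apply Bernstein's inequality to the approximant in (A3), whose excess loss has mean and variance $O(d_I/n)$. Thus whp, for all grid intervals,
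$$|\mathcal C(I)-\mathcal C_0(I)|\le Cd_I\log n/n. \tag{8}$$
Condition (A3) says that $(1-\nu)(1-g/3)>2/3$. Hence the right side is $O(n^{-2/3-\delta}/N)=o(\gamma)$ when $|I|=O(1/N)$, and it is $o(|I|^3)$ for longer intervals.

Let $\Delta=q_{I,0}(X)-Q(X,A)$. The variable $\mathbb I(A\in I)(\Delta^2-2\varepsilon\Delta)$ is bounded, with mean $\mathcal C^*(I)$ and variance $O(|I|^3)$. Since $\log n/n=o(\gamma)$, Bernstein's inequality gives, uniformly over grid intervals,
$$\mathcal C(I)-\mathbb P_n\mathbb I(A\in I)\varepsilon^2=\mathcal C^*(I)+o_p(\gamma+|I|^3).$$
The subtracted terms have the same sum for every partition, so we discard them.

*Part 2: local modifications.* A cell of large scaled length $\ell$ costs at least a constant times $\gamma\ell^3$. Splitting it into $\lceil\ell\rceil$ nearly equal cells costs at most $C\gamma\ell$, penalties included. Hence whp all cells of $\hat D$ have $\ell\le C_0$. Such cells have penalized cost $3\gamma\{\ell/2+\phi(\ell)+o_p(1)\}$.

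Fix $M\ge C_0$. Each cell belongs to a run of consecutive cells of total length in $[M,2M]$. Compare this run with equal cells rounded to the grid. Optimality gives
$$\sum_{\text{run}}\{\phi(\ell)-o_p(1)\}\le C/M+o_p(1).$$
The terms with $\ell<1/2$ are positive whp, and there are at most $4M$ others. Thus $\max_k\phi(\ell_k)\le C/M+o_p(1)$, with $M$ arbitrary. The proof for $D^*$ is the same without the random errors. ∎

### A.3 Proof of Lemma A.3

We first consider grid partitions with scaled lengths in $[1/3,3]$. Define $\Delta$ as above, using the cell of $D$ that contains $A$, and set
$$r=\Delta-\dot Q(X,A)h(A)s_D(T(A)),\qquad f_D=\Delta^2-2\varepsilon r.$$
By (8), the DJL criterion equals, uniformly in $D$,
$$\mathbb P_n\varepsilon^2+R(D)-2\mathbb P_n\{\varepsilon\dot Q(X,A)h(A)s_D(T(A))\}+(\mathbb P_n-P)f_D+O_p(n^{-2/3-\delta}). \tag{9}$$

*Part 1: the main noise term.* Condition on all $(X_i,A_i)$ and order the observations by $A_i$. Skorokhod's embedding gives a Brownian motion $W_0$ and conditionally independent times $\vartheta_i$ with
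$$\sum_{A_i\le a}\varepsilon_i\dot Q(X_i,A_i)=W_0\Big(\sum_{A_i\le a}\vartheta_i\Big).$$
The $\vartheta_i$ have conditional means $\sigma^2\dot Q(X_i,A_i)^2$ and bounded second moments. By Kolmogorov's maximal inequality and Donsker's theorem, their partial sums equal $\Lambda(a)=n\sigma^2\int_0^av$ up to $O_p(\sqrt n)$, uniformly in $a$. By Lévy's modulus of continuity, the displayed process is $W_0(\Lambda(a))+O_p(n^{1/4}\log n)$.

Define a standard Brownian motion by $dW(T(a))=(n\sigma^2vh)^{-1/2}dW_0(\Lambda(a))$. The function $h\cdot(s_D\circ T)$ has bounded supremum and total variation. Integrating by parts, the third term of (9) is
$$-2\sigma\sqrt{6\gamma/n}\,Z(D)+O_p(n^{-3/4}\log n)=-3\gamma\lambda Z(D)+O_p(n^{-3/4}\log n).$$

*Part 2: the remainder.* The function $q_{[a_1,a_2],0}(X)$ is smooth and symmetric in $(a_1,a_2)$, and equals $Q$ on the diagonal. Both its partial derivatives at $(A,A)$ are therefore $\dot Q(X,A)/2$. Consequently $f_D$, as a function of the endpoints of the cell containing $A$, has bounded second derivatives and vanishes with its gradient at $(A,A)$. In particular, $|f_D|\le CN^{-2}$.

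Suppose $D$ and $D'$ differ by a scaled displacement $u$. Outside an event of probability $C\|u\|_\infty$, the treatment lies in cells with the same index, and then $|f_D-f_{D'}|\le CN^{-2}\min(1,\|u\|_\infty)$. Hence $P(f_D-f_{D'})^2\le CN^{-4}\|u\|_\infty$.

Let $[D]$ be $D$ rounded to the grid, and put $\zeta(D)=(3\gamma)^{-1}(\mathbb P_n-P)f_{[D]}$. There are at most $\exp(CN\log n)$ rounded partitions, and $\gamma\lambda\asymp N^{-3/2}n^{-1/2}$. Bernstein's inequality and a union bound give both bounds on $\zeta$. The term $\eta$ in (5) absorbs the rounding and the linear term of Bernstein's inequality.

*Part 3: rounding.* Rounding moves each scaled point by $O(N/n)$. It changes $\mathcal E+\mathcal F$ by $O(N^2/n)$. By Lévy's modulus, it changes $\lambda Z$ by $O_p\{\lambda N\sqrt{(N/n)\log n}\}$. Both changes are $O_p(N\eta^2n^{-1/3}\log n)$. Now compare $\hat D$ with $[D]$ in (9), divide by $3\gamma$, and use (2). ∎

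### A.4 Proof of Lemma A.4

Fix dyadic numbers $L\in[1/2,N]$ and $e\in[n^{-4},CL]$. Consider all regular partitions with $L\le|J|\le2L$ and $\mathcal E(D)\le e$. Let $\psi_D$ be the piecewise linear function with $\psi_D(t_k)=k$ and slope one outside $J$. Put $s_D^\circ=\mathbb I_J\cdot(1/2-\operatorname{frac}\psi_D)$, so that $s_D=\ell_ks_D^\circ$ on the $k$th cell.

Outside an event of probability $n^{-11}$, the oscillation of $W$ on every interval of length two is at most $C\sqrt{\log n}$. Then
$$\Big|Z(D)-\int s_D^\circ\,dW\Big|\le C\sqrt{\log n}\sum_k|\ell_k-1|\le C\sqrt{Le\log n}\le CL^{3/4}e^{1/4}\log n.$$

Suppose that $\|\psi_D-\psi_{D'}\|_\infty\le\varrho$, and that the endpoints of $J$ and $J'$ agree within $\varrho$. The slopes are at least $1/2$, so $\psi_D$ is within $\varrho$ of an integer on a subset of $J$ of measure at most $CL\varrho$. Hence $\|s_D^\circ-s_{D'}^\circ\|_2^2\le CL\varrho$.

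The function $y\mapsto\psi_D(t_0+y)-y$ on $[0,2L]$ vanishes at zero, and its derivative has squared $L^2$ norm at most $Ce$. Such functions have supremum-norm entropy at most $C\sqrt{Le}/\varrho$ at radius $\varrho$ (Birman and Solomjak, 1967). Alternatively, one can round the $O(L)$ endpoints. The $L^2$ entropy of the functions $s_D^\circ$ at radius $x$ is therefore at most
$$C\log(Cn/x)+C\min\{L^{3/2}e^{1/2}x^{-2},\ L\log(Cn/x)\}.$$

Split Dudley's integral at $x=1/n$. The expected supremum of $|\int s_D^\circ dW|$ is at most $CL^{3/4}e^{1/4}\log n+C\sqrt{L\log n}$. The variances are at most $L$. Gaussian concentration and a union bound over $(L,e)$ prove (6). ∎

### A.5 Proof of Lemma A.5

Let $u=\eta z$. Since $\|z\|_\infty^2\le L\mathcal H(z)/2$, we have $\|u\|_\infty\le1/4$. The processes
$$B_k(y)=\eta^{-1/2}\{W(t_k)-W(t_k+\eta y)\},\qquad |y|\le1/(4\eta),$$
use disjoint increments of $W$. Extend them independently to $\mathbb R$. Summation by parts gives the exact identity
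$$Z(D_z^\circ)-Z(D^\circ)=\eta^{1/2}\sum_{k=1}^{L-1}\frac{\ell_k+\ell_{k+1}}2B_k(z_k)+\sum_{k=1}^L\frac{u_{k-1}+u_k}2\{W(t_k+u_k)-W(t_{k-1}+u_{k-1})\}.$$

We have $\sum_k|\ell_k-1|=O(1)$. Replacing the weights in the first sum by one therefore changes that sum by at most
$$C\max_k|B_k(z_k)|\le O_p(1)\sqrt{(1+\|z\|_\infty)\log n}\le O_p\big(\sqrt{L^{-1}\log n}\big)\{L+\mathcal H(z)\}. \tag{10}$$
Another summation by parts bounds the second sum by
$$C\sup_{[0,t_L]}|W|\sum_k|u_k-u_{k-1}|\le O_p(\sqrt L)\,\eta\sqrt{L\mathcal H(z)}.$$
Multiplying by $\lambda=\eta^{3/2}$ proves the lemma. ∎

### A.6 Proof of Lemma A.6

*Part 1: proof of (a).* We have $\Gamma_L\ge0$. Restricting to $z_L=0$ gives $\Gamma_{L+L'}\ge\Gamma_L+\Gamma'_{L'}$, where $\Gamma'$ is an independent copy. Filling $\{0,\dots,L\}$ with blocks of a dyadic length of order $L/\log L$, (F1) yields $\Gamma_L\ge\{\alpha-o_p(1)\}L\log L$.

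For the upper bound, take $2^j\in[2L,4L)$ and use $\Gamma_L\le\Gamma_{2^j}-\Gamma'_{2^j-L}$. This also shows that $\Gamma_L$ is integrable. Finally, Brownian scaling gives $\Gamma_L(c)=c^{-1/3}\Gamma_L$ in law.

*Part 2: proof of (b).* By (a), for every $c>0$,
$$(1-c)\mathcal H(\hat z)\le\{\alpha(c^{-1/3}-1)+o_p(1)\}L\log L. \tag{11}$$
Letting $c\to1$ from both sides gives the claim on $\mathcal H(\hat z)$. The same holds for $z^*$.

Next we use the shift identity of Dembin et al. (2024, 2025). For deterministic $y$, the processes $B_k(y_k+\cdot)-B_k(y_k)$ have the same joint law as the $B_k$. Suppose $y_0=y_L=0$ and $F_k=2y_k-y_{k-1}-y_{k+1}$. Completing the square shows that
$$\Gamma^F=\max_z\{\mathcal B(z)-\mathcal H(z)+\langle F,z\rangle\}$$
has mean $E\Gamma_L+\mathcal H(y)$, and that its maximizer is distributed as $z^*+y$.

Let $e_k$ be the $k$th coordinate vector. If $z$ and $z'$ both come within $\xi$ of the maximum $\Gamma_L$, then for $\theta>0$,
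$$\theta|z_k-z_k'|\le\Gamma^{\theta e_k}+\Gamma^{-\theta e_k}-2\Gamma_L+2\xi.$$
The right side is nonnegative and has mean at most $\theta^2L/4+2\xi$. Take $\xi=L^{1-\delta/2}$ and $\theta=\sqrt{\xi/L}$. By Markov's inequality, $|\hat z_k-z_k^*|=o_p(L)$ simultaneously at $\lceil\log^2L\rceil$ evenly spaced sites. Between these sites, the bound $|z_j-z_k|^2\le2|j-k|\mathcal H(z)$ shows that both chains vary by $o_p(L)$.

*Part 3: the upper bound in (c).* For even $L$ this is (F2). For odd $L$, we have $|z_{L-1}^*|\le\sqrt{2\mathcal H(z^*)}\le L$ whp. Let $z^\pm$ be the maximizers on $\{0,\dots,L-1\}$ with end values $0$ and $\pm L$. Shifting by a linear $y$ shows that they are unique and, by (F2), of size $O_p(L)$.

Replacing two chains by their pointwise maximum and minimum preserves the sum of their potentials and does not increase the sum of their energies $\mathcal H$. By uniqueness, $z^-\le z^*\le z^+$ on $\{0,\dots,L-1\}$ whp.

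*Part 4: the lower bound in (c).* Take $F_k\equiv\theta/L$ with $0<\theta\le1$, so that $y_k=\theta k(L-k)/(2L)$. Adding this drift to every $B_k$ on $[-ML,ML]$ is a Cameron–Martin shift of squared norm at most $2M\theta^2$. Comparing the maximizers constrained to $\|z\|_\infty\le ML$, we obtain
$$d_{TV}(z^*,z^*+y)\le\theta\sqrt M+2\pi_M,\qquad \pi_M=\sup_L\Pr\{\|z^*\|_\infty>(M-1)L\}.$$

Choose $\theta$ so that $y_k=3j\epsilon L$, for $j=1,\dots,j_0$ in turn. The events $\{|z_k^*+3j\epsilon L|\le\epsilon L\}$ are disjoint. Hence, for small $\epsilon$,
$$\Pr(|z_k^*|\le\epsilon L)\le1/j_0+Cj_0\epsilon\sqrt M+2\pi_M.$$
Let $\epsilon\to0$, and then $j_0,M\to\infty$. ∎

### A.7 Proof of Theorem 1

*Part 1: the number of cells.* Here $N\eta\le n^{-\delta}$. By Lemma A.2 and (4), $N\mathcal E(D^*)=N\min\mathcal E+o(1)=O(1)$. Put $x=N\mathcal E(\hat D)$. Lemma A.3 with $D=D^*$, together with (4) and (6), gives whp
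$$x\le N\min\mathcal E+CN^{-1}x^{1/2}+C(N\eta)^{3/2}(1+x^{1/4})\log n+o(1).$$
Thus $x=N\min\mathcal E+o_p(1)$.

The first term of (3) equals $(N-L)^2(N+2L)/(6L^2)$. By (A2), both partitions must therefore have $K$ cells, and both satisfy $\sum_k(\ell_k-N/K)^2=o_p(1/N)$. In particular, whp $\hat D=D^*_{\hat z}$ for some $\hat z\in\mathcal U_K$.

*Part 2: reduction to the chain.* On the convex set $\mathcal U_K$, all cell lengths are $1+O(N^{-1/2})$. Since $\phi''(\ell)=\ell$, the Hessian of $\mathcal E$ in a direction $u$ is $\{1+O(N^{-1/2})\}2\mathcal H(u)$. The Hessian of $\mathcal F$ is
$$O(N^{-2})\Big\{\mathcal H(u)+N^{-2}\sum_ku_k^2\Big\}=O(N^{-2})\mathcal H(u).$$
The gradient of $\mathcal E+\mathcal F$ vanishes at $D^*$. Therefore
$$R(D_z^*)-R(D^*)=3\gamma\eta^2\mathcal H(z)\{1+O(N^{-1/2})\}. \tag{12}$$

Apply Lemma A.5 with $D^\circ=D^*$, and bound (5) as in (10). Uniformly on $\mathcal U_K$,
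$$(G-\mathcal F-\zeta)(D_z^*)-(G-\mathcal F-\zeta)(D^*)=\eta^2\big[\mathcal B(z)-\mathcal H(z)+O_p(n^{-\delta})\{K+\mathcal H(z)\}\big].$$
Since $\mathcal H(z^*)=O_p(K\log K)$, we have $z^*\in\mathcal U_K$ whp. Lemma A.3 then gives
$$\mathcal B(\hat z)-\mathcal H(\hat z)\ge\Gamma_K-O_p(n^{-\delta})\{K\log K+\mathcal H(\hat z)\}.$$
Also $\mathcal B(\hat z)\le\Gamma_K(1/2)+\mathcal H(\hat z)/2$, so $\mathcal H(\hat z)=O_p(K\log K)$. Hence $\hat z$ satisfies the hypothesis of Lemma A.6(b).

Finally, $|\hat\tau_k-\tau_k^*|\asymp\eta|\hat z_k|/K$. Parts (b) and (c) of Lemma A.6 complete the proof. ∎

### A.8 Proof of Theorem 2

The statement on widths follows from Lemma A.2. Parts 1–3 below show that the mean of $s_{\hat D}$ is small, and Part 4 deduces (1).

*Part 1: a perturbation.* Let $M(J)$ be the maximum of $G$ over regular partitions of $J$. Since $N\eta\ge n^\delta$, the terms $\mathcal F$ and $\zeta$ in Lemma A.3 are negligible. After decreasing $\delta$, whp $\hat D$ is regular and
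$$G(\hat D)\ge M([0,N])-N\eta^2n^{-\delta}.$$
We now fix this $\delta$. Let $\tilde D=\hat D$ on this event, and let $\tilde D$ maximize $G$ over regular partitions otherwise. Put $\bar s(t)=Es_{\tilde D}(t)$, a deterministic function with $|\bar s|\le1$.

Fix $0<\epsilon<\min\{\delta,(2g-1)/3\}/4$, and set
$$S=n^{4\epsilon}/\eta=o(N),\qquad \theta=\eta^{1/2}n^{-3\epsilon}.$$
Define $M^\theta(J)$ like $M(J)$, with $dW$ replaced by $dW+\theta\bar s\,dt$. Using $\tilde D$ as a competitor gives
$$\lambda\theta\int_0^N\bar s^2\le EM^\theta([0,N])-EM([0,N])+N\eta^2n^{-\delta}. \tag{13}$$

*Part 2: cutting into blocks.* On the event of Lemma A.4,
$$|M^\theta(J)|\le C\eta\log^2n\qquad\text{whenever }1/\eta\le|J|\le3/\eta. \tag{14}$$
The upper bound follows from (7), and the lower bound from (6) applied to equal cells. The drift contributes at most $\lambda\theta|J|\le3\eta$.

For $x\in[0,S)$, cut $[0,N]$ at the points of $x+S\mathbb Z$ that lie in $[S,N-S]$. This gives interior blocks of length $S$ and two end blocks of length at most $2S$.

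Take a maximizer for $M^\theta([0,N])$. For each cut $t$, choose two of its change points $t^-<t<t^+$ at distances between $1/\eta$ and $1/\eta+2$ from $t$. Replace the partition of $[t^-,t^+]$ by optimal partitions of $[t^-,t]$ and $[t,t^+]$. By (14), each replacement loses at most $C\eta\log^2n$. The resulting partition has a change point at every cut.

The exceptional event of Lemma A.4 contributes $O(n^{-4})$ to expectations, because $|Z(D)|\le CN\sup_{[0,N]}|W|$ for regular $D$. Concatenation gives $M([0,N])\ge\sum_JM(J)$, where the sum is over the blocks. Therefore
$$EM^\theta([0,N])-EM([0,N])\le\sum_J\{EM^\theta(J)-EM(J)\}+C(N/S)\eta\log^2n. \tag{15}$$

*Part 3: averaging over the cuts.* For a block $J$, let $\chi_J=\theta\int_J\bar s\,dW$. Its variance satisfies $\omega^2\le2\theta^2S=o(1)$. By the Cameron–Martin formula,
$$EM^\theta(J)=E\{M(J)e^{\chi_J-\omega^2/2}\}.$$
The variable $e^{\chi_J-\omega^2/2}-1-\chi_J$ has mean zero and variance $e^{\omega^2}-1-\omega^2\le\omega^4$. The Gaussian Poincaré inequality gives $\operatorname{Var}M(J)\le\lambda^2|J|$. Hence
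$$EM^\theta(J)-EM(J)\le E\{M(J)\chi_J\}+C\lambda\theta^2S^{3/2}. \tag{16}$$
For each end block, the first term on the right is at most $2\lambda\theta S$.

For an interior block $J=[y,y+S]$, let $\lambda\int_0^S\mu(r)\,dW(y+r)$ be the $L^2$ projection of $M(J)$ onto the Wiener integrals. By translation invariance, $\mu$ does not depend on $y$. The variance bound gives $\int_0^S\mu^2\le S$. Every $s_D$ has integral zero, so $M(J)$ is independent of $W(y+S)-W(y)$. This gives $\int_0^S\mu=0$.

Average over $x$ uniform on $[0,S)$. The sum of $E\{M(J)\chi_J\}$ over the interior blocks becomes
$$\frac{\lambda\theta}S\int_0^S\mu(r)\int_{S+r}^{N-2S+r}\bar s(t)\,dt\,dr.$$
The inner integral differs from its value at $r=0$ by at most $2S$. Since $\int\mu=0$ and $\int|\mu|\le S$, the whole expression is at most $2\lambda\theta S$.

Combining (13), (15) and (16), and dividing by $\lambda\theta N$, we obtain
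$$\frac1N\int_0^N\bar s^2\le C\Big(\frac SN+n^{-\epsilon}\log^2n+n^{3\epsilon-\delta}\Big)\to0. \tag{17}$$

*Part 4: the uniform law.* Let $d(t)$ be the distance from $t$ to the right endpoint of its cell in $\tilde D$. The function $s_{\tilde D}$ has slope $-1$. By Lemma A.2, its jump sizes and the distances between its jumps are uniformly $1+o_p(1)$. Thus, for fixed $y\in(0,1)$ and uniformly in $t\le N-1$,
$$\bar s(t+y)-\bar s(t)=\Pr\{d(t)\le y\}-y+o(1).$$
By (17), $N^{-1}\int_0^N|\Pr\{d(t)\le y\}-y|\,dt\to0$. Monotonicity in $y$ allows a supremum over $y$ inside the integral. Since $U_n(a)=d(T(a))-1/2+o_p(1)$ uniformly in $a$, and $T'\asymp N$, this proves (1).

For the last claim, choose $a_n\in[1/4,3/4]$ along which $U_n(a_n)$ is asymptotically uniform. Then $\operatorname{dist}\{a_n,J(\hat D)\}/h(a_n)$ is asymptotically uniform on $[0,1/2]$. The probability that it lies within $O(\epsilon_n)$ of the deterministic number $\operatorname{dist}\{a_n,J(D_n)\}/h(a_n)$ therefore tends to zero. ∎

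### A.9 Proof of Theorem 3

For $g<1/2$, (12) and Lemma A.6(b) give
$$R(\hat D)-R(D^*)=\{\alpha/3+o_p(1)\}\,3\gamma N\eta^2\log N.$$
By (2), this is the claim.

Now let $g\ge1/2$, so that $1/N=O(N\eta^2)$. Put
$$L=\lfloor\eta^{-1}(\log n)^{-5/6}\rfloor.$$
Then $L=o(N)$ and $\log L\sim\frac{1-g}3\log n$. Blocks of $L$ cells are short enough for Lemma A.5 to apply and long enough for their optimal values to concentrate.

*Part 1: one block.* For an integer $k\in[L,2L]$ and fixed $c>0$, let $M_k(c)$ be the maximum of $\lambda Z-c\mathcal E$ over regular partitions of $[0,k]$ into $k$ cells. We claim that, with probability at least $1-n^{-5}$,
$$M_k(c)=\{\alpha c^{-1/3}+o(1)\}\,k\eta^2\log L, \tag{18}$$
where the $o(1)$ is uniform in $k$.

Let $D^\circ$ be the partition at the integers. Comparing a maximizer $D$ with $D^\circ$ and using (7), whp
$$L\,\mathcal E(D)\le C(\eta L)^2\log^{4/3}n+C(\eta L)^{3/2}\log^{1/2}n\to0.$$
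So $D=D_z^\circ$ with $z\in\mathcal U_k$. On $\mathcal U_k$, Lemma A.5 gives
$$(\lambda Z-c\mathcal E)(D_z^\circ)=\lambda Z(D^\circ)+\eta^2\big[\mathcal B(z)-c\mathcal H(z)+o_p(1)\{k+\mathcal H(z)\}\big].$$
The maximizer of $\mathcal B-c\mathcal H$ has energy $O_p(k\log k)$, so it also lies in $\mathcal U_k$ whp. Moreover, $Z(D^\circ)=O_p(\sqrt L)$, and
$$\lambda\sqrt{L\log n}\asymp L\eta^2(\log n)^{11/12}=o(L\eta^2\log L). \tag{19}$$

Lemma A.6(a) now gives (18) in probability along every sequence $k\in[L,2L]$, and hence for the median of $M_k(c)$. By Gaussian concentration, $M_k(c)$ is within $C\lambda\sqrt{L\log n}$ of its median with probability at least $1-n^{-5}$. With (19), this proves the claim.

*Part 2: a lower bound for $G(\hat D)$.* Cut $[0,N]$ into intervals of length $L$ and one last interval of length in $[L,2L)$. Use the maximizers from Part 1 on the former and equal cells on the latter. The last interval contributes $O(1/L)+O_p(\lambda\sqrt L)=o_p(N\eta^2\log L)$. Lemma A.3 therefore gives
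$$\lambda Z(\hat D)-\mathcal E(\hat D)\ge\{\alpha-o_p(1)\}N\eta^2\log L. \tag{20}$$

*Part 3: the matching upper bound.* Group the cells of $\hat D$ into runs of between $L$ and $2L$ cells. A run of $k$ cells covering $J$ has mean length $\bar\ell=|J|/k$, which is uniformly $1+o_p(1)$.

Rescale $J$ to $[0,k]$, and fix $0<c'<c$. By Lemma A.2, (3) and Brownian scaling, whp each run contributes to $\lambda Z-c\mathcal E$ at most $\bar\ell^{\,3/2}$ times a copy of $M_k(c')$. This copy is determined by $(J,k)$. There are $O(n^3)$ possible pairs, because the endpoints lie on the grid. Thus (18) holds for all these copies simultaneously whp. Summing over the runs and letting $c'\uparrow c$,
$$\lambda Z(\hat D)-c\mathcal E(\hat D)\le\{\alpha c^{-1/3}+o_p(1)\}N\eta^2\log L.$$

Subtract (20) and let $c\to1$ from both sides, as in (11). This gives
$$\mathcal E(\hat D)=\{\alpha/3+o_p(1)\}N\eta^2\log L.$$
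By Lemmas A.1 and A.2, $R(\hat D)-R(D^*)=3\gamma\{\mathcal E(\hat D)+O(1/N)\}$. The result follows from (2). ∎

### A.10 Proof of Theorem 4

Given the first fold, $\hat V_1(a)$ has variance $O\{1/(n|I|)\}$ and mean
$$Eq_{I,0}(X)=V(a)+V'(a)(\operatorname{mid}I-a)+O(|I|^2).$$
By Lemma A.2, $|I|=h(a)\{1+o_p(1)\}$. Also $nh(a)^3\to\infty$. Hence
$$\hat V_j(a)-V(a)=h(a)\{V'(a)U_n^{(j)}(a)+o_p(1)\},\qquad j=1,2,$$
where $U_n^{(1)}(a)$ and $U_n^{(2)}(a)$ are independent copies of $U_n(a)$.

For $g>1/2$, the limit law follows from Theorem 2. The pair $(|U_1+U_2|,|U_1-U_2|)$ is uniform on the triangle $\{x,y\ge0,\ x+y\le1\}$. Therefore
$$\Pr(|U_1+U_2|\le c|U_1-U_2|)=\frac c{1+c}.$$
Taking $c=(1-\kappa)/\kappa$ proves (i).

For $g<1/2$, let $U^*(a)$ be the analogue of $U_n(a)$ for $D^*$. Fix $\epsilon\in(0,1/4)$. The set on which $\epsilon\le|U^*(a)|\le1/2-\epsilon$ has measure $1-4\epsilon$. On this set, Theorem 1 gives $U_n^{(j)}(a)=U^*(a)+o_p(1)$ for both folds. The interval then has width $o_p\{h(a)\}$, while its center is at distance at least $\{\epsilon|V'(a)|-o_p(1)\}h(a)$ from $V(a)$. Since $\epsilon$ is arbitrary, (ii) follows. ∎
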